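\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Spl}{S_{\mathrm{pl}}}
\newcommand{\Sst}{S_{\mathrm{st}}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Fredholm models for the winding number]{Fredholm models for the winding number in the $\nu$-metric for $H^\infty$: an independence theorem}
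\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vinnicombe proposed to extend his $\nu$-metric to the Hardy algebra $H^\infty$ by means of a Fredholm index. The extension of Sasane and Frentz uses instead a winding number $W$ on the $C^*$-algebra $S=C_b(\mD)/C_0(\mD)$. We ask whether some bounded unital homomorphism from $S$ to the Calkin algebra of a separable Hilbert space turns $-W$ into the Fredholm index, and we prove that this is independent of ZFC. Under the Continuum Hypothesis there is such a homomorphism. Under the Open Colouring Axiom the index always vanishes, even on Banach spaces with separable dual. If the homomorphism must also detect invertibility, independence holds already for the subalgebra generated by the graphs of scalar plants. For the subalgebra generated by the stabilizable ones, we give an explicit homomorphism on a weighted signal space.
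\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the index condition in the $\nu$-metric, a distance between plants that is used in robust stabilization. The condition is well understood for rational transfer functions \cite{Vin}. We study it for the irrational ones that arise from delay equations and PDEs.

Let $H^\infty$ be the algebra of bounded holomorphic functions on the unit disk $\mD$, and let $\mathbb{F}(H^\infty)$ be its field of fractions. A \emph{plant} is a matrix $P\in\mathbb{F}(H^\infty)^{p\times m}$. It is \emph{stabilizable} if, for some $C\in\mathbb{F}(H^\infty)^{m\times p}$, all entries of
\[
\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C&I\end{bmatrix}
\]
lie in $H^\infty$. Stabilizable plants $P_1,P_2$ have coprime factorizations $P_i=N_iD_i^{-1}=\widetilde D_i^{-1}\widetilde N_i$ that are normalized on the unit circle $\mT$. Put $G_i=\left[\begin{smallmatrix}N_i\\ D_i\end{smallmatrix}\right]$ and $\widetilde G_i=[\,-\widetilde D_i\;\;\widetilde N_i\,]$. The $\nu$-distance between the plants is $\|\widetilde G_2G_1\|_\infty$ if an index condition holds, and $1$ otherwise. The condition suggested by Vinnicombe \cite{Vin} was
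\begin{itemize}
\item[(V)] the Toeplitz operator $T_{G_1^*G_2}$ on $(H^2)^m$ is Fredholm of index $0$.
\end{itemize}

Ball and Sasane \cite{BS1} axiomatized the construction in terms of a commutative Banach algebra that contains the stable transfer functions, together with an index on its invertible group. In \cite{BS2} they observed that $L^\infty(\mT)$ with the Toeplitz index does not satisfy the axioms, because an invertible symbol need not give a Fredholm operator. They therefore treated (V) only for quasicontinuous symbols. Sasane \cite{Sas} then replaced the Fredholm index by winding numbers on circles inside the disk. Frentz and Sasane \cite{FS} identified the underlying algebra as an inductive limit over annuli, which we write as
\[
S=C_b(\mD)/C_0(\mD).
\]
For $u$ in the invertible group $\inv S$, let $W(u)$ be the winding number of a representative of $u$ on the circle $|z|=r$, with $r$ close to $1$. Their condition is
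\begin{itemize}
\item[(W)] $\det(G_1^*G_2)\in\inv S$ and $W(\det(G_1^*G_2))=0$.
\end{itemize}
For quasicontinuous symbols the two conditions give the same distance \cite[Theorem~3.18]{Sas}. This leaves open whether the Fredholm index was really lost in passing to $S$, or whether $W$ is the index of some other calculus of operators. We make the question precise as follows. For a Banach space $E$, let $\cQ(E)=\cL(E)/\cK(E)$ be the Calkin algebra of bounded operators modulo compact ones.

\begin{definition}
Let $\cA$ be a unital $C^*$-subalgebra of $S$. A \emph{Fredholm model} of $\cA$ on $E$ is a bounded unital homomorphism $\Phi:\cA\to\cQ(E)$ such that $\Phi(u)$ is invertible exactly when $u\in\inv S$, and then $\ind\Phi(u)=-W(u)$.
\end{definition}

Two subalgebras come directly from control theory. The orthogonal projection onto the graph of a scalar plant $P$ at a point $z$ has entries that are continuous functions of $P(z)$ on the Riemann sphere $\widehat\mC$. Let $\Spl$ be the $C^*$-subalgebra of $S$ generated by these entries, or equivalently by all $\chi\circ P$ with $\chi\in C(\widehat\mC)$ and $P\in\mathbb{F}(H^\infty)$. Define $\Sst$ in the same way from the stabilizable scalar plants. Since $|N|^2+|D|^2$ is bounded below for a coprime pair, $\Sst$ is the $C^*$-subalgebra generated by $H^\infty$.

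Our main result involves the Continuum Hypothesis (CH) and Todor\v{c}evi\'c's Open Colouring Axiom (OCA). Each is consistent with ZFC if ZFC is consistent.

\begin{theorem}\label{main}
Let $\cA$ be a $C^*$-algebra with $\Spl\subset\cA\subset S$.
\begin{enumerate}
\item[(a)] Under CH, $\cA$ has a Fredholm model on $H^2$. It can be chosen to preserve the involution and to extend the Toeplitz calculus of $C(\mT)$.
\item[(b)] Under OCA, $\cA$ has no Fredholm model on any Banach space with separable dual.
\item[(c)] In ZFC, no Fredholm model of $\cA$ on a Banach space with separable dual is induced by a bounded linear map from functions to operators.
\end{enumerate}
In particular, the existence of a Fredholm model of $\cA$ on a separable Hilbert space is independent of ZFC.
\end{theorem}

For stabilizable plants no extra axiom is needed. It is enough to change the norm on the signals.

\begin{theorem}\label{stab}
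Let $\mathcal H$ be the space of holomorphic functions in $L^2(\mD,e^{-1/(1-|z|^2)}dA)$. The Toeplitz operators on $\mathcal H$ give a Fredholm model of $\Sst$. Stabilizable $p\times m$ plants $P_1,P_2$ satisfy {\rm(W)} if and only if $T_{G_1^*G_2}$ is Fredholm of index $0$ on $\mathcal H^m$.
\end{theorem}

On all of $S$, OCA excludes even the index formula by itself. This is a case of a general dichotomy. Let $\Omega$ be a noncompact, locally compact, second countable Hausdorff space. Put $S(\Omega)=C_b(\Omega)/C_0(\Omega)$, the algebra of continuous functions on the Stone--\v{C}ech remainder $\beta\Omega\setminus\Omega$.

\begin{theorem}\label{general}
\begin{enumerate}
\item[(a)] Under CH, every group homomorphism $K_1(S(\Omega))\to\mZ$ is the index map of a unital $*$-monomorphism $S(\Omega)\to\cQ(\ell^2)$.
\item[(b)] Under OCA, if $E$ has separable dual, then every bounded unital homomorphism $S(\Omega)\to\cQ(E)$ has zero index map.
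\end{enumerate}
\end{theorem}

The closest earlier results concern embeddings. Farah, Hirshberg and Vignati \cite{FHV} showed that every $C^*$-algebra of density $\aleph_1$ embeds in $\cQ(\ell^2)$, without prescribing the index. We prescribe it, for commutative algebras, using Brown--Douglas--Fillmore theory. In the other direction, Dow and Hart \cite{DH} showed under OCA that $S(\Omega)$ embeds in $\ell^\infty/c_0$ only in trivial cases. For $*$-homomorphisms on Hilbert space, and with Martin's axiom added, non-embedding statements like our Proposition~\ref{key} can be derived from the lifting theorem of McKenney and Vignati \cite{MV}; see also \cite{VY}. We prove that proposition from OCA, without an involution or a basis, by adapting the method of Veli\v{c}kovi\'c \cite{Vel} and Farah \cite{Far}. Theorem~\ref{general}(b) assumes no injectivity, and its proof also uses a divisibility argument in the style of Specker \cite{Spe}.

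The situation for automorphisms of $\cQ(\ell^2)$ is different. The existence of outer ones is independent of ZFC \cite{PW,Far}, but by the recent preprint \cite{Aut} they all preserve the index. In our setting the index itself depends on the axioms.

The paper is arranged as follows.
\begin{enumerate}
\item Section~2 fixes notation and lists the standard facts we use.
\item Section~3 proves Theorem~\ref{stab} and gives an example with a delay.
\item Section~4 constructs the models under CH.
\item Section~5 finds an obstruction inside $\Spl$ and proves Theorem~\ref{main}(c).
\item Section~6 shows that under OCA the obstruction always applies.
\item Section~7 proves Theorem~\ref{general}(b).
\end{enumerate}
We use only the definitions from \cite{FS,Sas}, and none of the metric or robustness properties stated there.

\section{Notation}

We write $\mN=\{1,2,\dots\}$, and use the same letter for a bounded continuous function and its class in $S(\Omega)$. A function $f\in C(\mT)$ is identified with the class of $f(z/|z|)$ in $S$. Homomorphisms are applied to matrices entrywise.

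\subsection{Operators}\label{ops}
Throughout, $E$ is an infinite-dimensional complex Banach space with separable dual, and $\|X\|_e$ is the norm of $X\in\cL(E)$ in $\cQ(E)$. We say that $X_n\to X$ \emph{$*$-strongly} if $X_n\to X$ strongly on $E$ and $X_n^*\to X^*$ strongly on $E^*$. We need four elementary facts.

\begin{itemize}
\item[(O1)] $\cK(E)$ is norm separable. Indeed, $X\mapsto\langle x^{**},X^*x^*\rangle$ embeds it isometrically in the continuous functions on the product of the unit balls of $E^{**}$ and $E^*$, which is compact and metrizable in the weak-$*$ topologies.

\item[(O2)] Closed balls of $\cL(E)$ are Polish in the $*$-strong topology, and multiplication is jointly continuous on them. If $X_n\to0$ $*$-strongly and $C$ is compact, then $\|X_nC\|\to0$ and $\|CX_n\|\to0$.

\item[(O3)] Let $(x_i,x_i^*)$ be a dense sequence in the product of the unit balls of $E$ and $E^*$. On each ball of $\cL(E)$, the weak operator topology is given by the totally bounded metric
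\[
d(X,X')=\sum_i2^{-i}|\langle(X-X')x_i,x_i^*\rangle|.
\]
The functions $\|X\|$, $\|Xx\|$ and $\|X^*x^*\|$ are lower semicontinuous for $d$. Hence $d$ and the $*$-strong topology have the same Borel sets. By (O1), $\|\cdot\|_e$ is a Borel function.

\item[(O4)] If $C$ is compact, then $\{CXC:\|X\|\le1\}$ is totally bounded in norm. To see this, apply the Arzel\`a--Ascoli theorem to the functions $\langle Xy,y^*\rangle$, with $y$ and $y^*$ in the closed images of the unit balls under $C$ and $C^*$.
\end{itemize}

\subsection{Set theory}
CH states that $2^{\aleph_0}=\aleph_1$. OCA is the following statement \cite{Tod}. If a graph has a separable metrizable vertex space $\cV$ and its edge relation is open in $\cV\times\cV$, then either it has an uncountable complete subgraph, or $\cV$ is a countable union of sets that contain no edge.

We use three results on Polish spaces \cite[Theorems 18.1, 16.1 and 8.38]{Kec}.
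\begin{itemize}
\item[(D1)] A Borel relation has a selector, defined on its domain, that is measurable for the $\sigma$-algebra generated by the analytic sets. The composition of this selector with any continuous map from a Polish space is therefore Baire measurable.
\item[(D2)] If $R$ is Borel, then so is the set of $x$ for which $\{y:(x,y)\in R\}$ is meagre.
\item[(D3)] A Baire measurable map into a separable metric space has a continuous restriction to some comeagre set.
\end{itemize}

\section{Validity of the index formula for stabilizable plants}

Let $\varphi$ be a smooth real radial function on $\mD$ such that
\begin{equation}\label{weight}
\omega:=\partial\bar\partial\varphi>0,\qquad (1-|z|)^2\omega(z)\to\infty\quad(|z|\to1).
\end{equation}
The weight in Theorem~\ref{stab} is $\varphi=(1-|z|^2)^{-1}$, for which $\omega=(1+|z|^2)(1-|z|^2)^{-3}$.

As $\varphi$ is radial and subharmonic, it is bounded below, and $d\mu=e^{-\varphi}dA$ is a finite measure. Let $\mathcal H_\varphi$ be the space of holomorphic functions in $L^2(\mu)$, and let $\Pi$ be the orthogonal projection onto it. The monomials form an orthogonal basis. So $\mathcal H_\varphi$ is the space of discrete-time signals that are square summable with the weights $w_n=\int|z|^{2n}d\mu$. For $u\in C_b(\mD)$ and $g\in\mathcal H_\varphi$, put $T_ug=\Pi(ug)$ and $H_ug=ug-\Pi(ug)$.

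Let $\mathcal D_\varphi$ be the $*$-algebra of bounded $C^1$ functions with $|\nabla u|^2/\omega\to0$ as $|z|\to1$. Let $S_\varphi$ be the closure of its image in $S$. By \eqref{weight} and the Schwarz--Pick lemma, $H^\infty\subset\mathcal D_\varphi$, and so $\Sst\subset S_\varphi$.

\subsection{The Toeplitz calculus}
The compactness of Hankel operators used in the next proof is known for weights of this kind; see Lin and Rochberg \cite{LR}.

\begin{lemma}\label{toep}
The map $\tau(u)=T_u+\cK(\mathcal H_\varphi)$ is a unital $*$-homomorphism on $S_\varphi$, and $\ind\tau(u)=-W(u)$ for $u\in\inv S_\varphi$. It is injective on $\Sst$.
\end{lemma}

\begin{proof}
By Montel's theorem, multiplication by a function in $C_0(\mD)$ is compact from $\mathcal H_\varphi$ to $L^2(\mu)$. So $\tau$ is a well defined $*$-preserving linear contraction on $S$.

For $u\in\mathcal D_\varphi$, the function $H_ug$ is the solution of $\bar\partial y=g\,\bar\partial u$ of least norm. H\"ormander's estimate \cite{Hor} for this solution reads
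\[
\|H_ug\|^2\le2\int_\mD|g|^2\,\frac{|\bar\partial u|^2}{\omega}\,d\mu .
\]
Since $|\bar\partial u|/\sqrt\omega\in C_0(\mD)$, the operator $H_u$ is compact. The identity $T_{uv}-T_uT_v=H_{\bar u}^*H_v$ now shows that $\tau$ is multiplicative on $S_\varphi$.

In proving the index formula we may assume $u\in\mathcal D_\varphi$, because both sides are locally constant. Put $n=W(u)$. On an annulus $r<|z|<1$ we have $z^{-n}u=e^h$, where $\operatorname{Re}h$ is bounded and $|\nabla h|^2/\omega\to0$. After multiplication by a smooth cutoff, the functions $e^{\pm h/j}$ belong to $\mathcal D_\varphi$. Thus $z^{-n}u$ has a $j$th root in $\inv S_\varphi$ for every $j$. Its index is divisible by every $j$ and so is zero. As $T_z$ is a weighted unilateral shift, $\ind\tau(z)=-1$. Hence $\ind\tau(u)=-n$.

Finally, let $k_z$ be the normalized reproducing kernel. The polynomials are dense and $\sum_n|z|^{2n}/w_n\to\infty$, so $k_z\to0$ weakly as $|z|\to1$. For $f\in H^\infty$ we have $T_f^*k_z=\overline{f(z)}k_z$. Since $T_f^*T_f-T_fT_f^*$ is compact, this gives
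\[
\|(T_f-f(z))k_z\|^2=\langle(T_f^*T_f-T_fT_f^*)k_z,k_z\rangle\to0 .
\]
If $u=\sum_i\bar f_ig_i$ is a finite sum with $f_i,g_i\in H^\infty$, then
\[
\langle T_uk_z,k_z\rangle=\sum_i\langle g_ik_z,f_ik_z\rangle=u(z)+o(1).
\]
Therefore $\|\tau(u)\|\ge\limsup_{|z|\to1}|u(z)|=\|u\|_S$. Such sums are dense in $\Sst$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stab}]
A unital $*$-monomorphism preserves spectra, also on matrices. So $\tau$ is a Fredholm model of $\Sst$. Moreover, for $U\in\Sst^{m\times m}$, the matrix $\tau(U)$ is invertible exactly when $\det U\in\inv S$.

A character of $\Sst$ is determined by its restriction to $H^\infty$. Hence the maximal ideal space of $\Sst$ is homeomorphic to a closed subset of that of $H^\infty$. The latter has covering dimension $2$, by a theorem of Su\'arez \cite{Sua}. Since $SL_m(\mC)$ is $2$-connected, every map into it from a compact Hausdorff space of dimension at most $2$ is null-homotopic. So an invertible $U$ is joined to $\operatorname{diag}(\det U,1,\dots,1)$ by a path in $GL_m(\Sst)$, and $\ind\tau(U)=-W(\det U)$. Now take $U=G_1^*G_2$.
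\end{proof}

\subsection{An example}
Theorem~\ref{stab} fails if $\mathcal H$ is replaced by $H^2$; compare the examples of Rupp and Sasane \cite{RS}. Let $\theta(z)=\exp(-\frac{1+z}{1-z})$, which is the delay $e^{-s}$ transplanted to the disk. For $P_1=2\theta$ and $P_2=-2\theta$ we have
\[
G_1^*G_2=\tfrac15(1-4|\theta|^2).
\]
This equals $-3/5$ almost everywhere on $\mT$, so (V) holds. Its spectrum in $S$ is the interval $[-3/5,1/5]$, so (W) fails. By Lemma~\ref{toep}, this interval is the essential spectrum of $T_{G_1^*G_2}$ on $\mathcal H$.

\section{Under CH, the winding number coincides with a Fredholm index}

For a separable unital commutative $C^*$-algebra $A$, let $\Ext(A)$ be the set of unitary equivalence classes of unital $*$-monomorphisms $A\to\cQ(\ell^2)$. By Brown, Douglas and Fillmore \cite{BDF}, this is an abelian group, and restriction to a unital subalgebra is a group homomorphism. Brown's universal coefficient theorem \cite{Bro}, \cite[Chapter~7]{HR} gives an exact sequence, natural in $A$,
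\begin{equation}\label{uct}
0\to\Ext^1_\mZ(K_0(A),\mZ)\to\Ext(A)\xrightarrow{\ \ind\ }\Hom(K_1(A),\mZ)\to0 .
\end{equation}

\begin{lemma}\label{extend}
Let $A\subset B$ be separable commutative $C^*$-algebras with the same unit, and suppose that $K_0(A)\to K_0(B)$ is injective. Let $\gamma\in\Hom(K_1(B),\mZ)$. Let $\tau:A\to\cQ(\ell^2)$ be a unital $*$-monomorphism whose index map is the pullback of $\gamma$. Then $\tau$ extends to a $*$-monomorphism of $B$ with index map $\gamma$.
\end{lemma}

\begin{proof}
By \eqref{uct}, some $[\sigma]\in\Ext(B)$ has index map $\gamma$. The class $[\tau]-[\sigma|_A]$ has zero index map, so it comes from $\Ext^1_\mZ(K_0(A),\mZ)$. An injection of abelian groups induces a surjection on $\Ext_\mZ^1(\,\cdot\,,\mZ)$. Hence this class is the restriction of a class in $\Ext(B)$ with zero index map. Adding that class to $[\sigma]$, we obtain $[\sigma']$ with index map $\gamma$ and $[\sigma'|_A]=[\tau]$. A unitary conjugate of $\sigma'$ extends $\tau$.
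\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}(a)]
Fix $\gamma\in\Hom(K_1(S(\Omega)),\mZ)$. Call a separable unital $C^*$-subalgebra $A$ \emph{admissible} if $K_0(A)\to K_0(S(\Omega))$ is injective. By continuity of $K_0$, the closed union of an increasing sequence of admissible algebras is admissible.

Every separable subalgebra lies in an admissible one. Indeed, its $K_0$-group is countable, and each element that vanishes in $K_0(S(\Omega))$ already vanishes in a larger separable subalgebra. Enlarge the algebra so that all these elements vanish, repeat this countably often, and take the closed union.

Under CH the algebra $S(\Omega)$ has cardinality $\aleph_1$. So it is the union of an increasing chain $(A_\alpha)_{\alpha<\omega_1}$ of admissible algebras, with $A_0=\mC$, in which each limit term is the closed union of its predecessors.

We construct compatible unital $*$-monomorphisms $\tau_\alpha:A_\alpha\to\cQ(\ell^2)$ whose index maps are the pullbacks of $\gamma$. Successor steps are given by Lemma~\ref{extend}, since admissibility of $A_\alpha$ makes $K_0(A_\alpha)\to K_0(A_{\alpha+1})$ injective. At a limit ordinal, the union of the earlier maps is isometric and extends to the closure. Its index map is correct because every invertible matrix over the closure is a limit of invertible matrices over the earlier algebras. The union of all the $\tau_\alpha$ is the required map.
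\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Take $\Omega=\mD$ and $\gamma([U])=-W(\det U)$, and identify $\ell^2$ with $H^2$. The algebra $C(\mT)$ is admissible, since its $K_0$-group is generated by the unit. Its Toeplitz calculus is a $*$-monomorphism into $\cQ(H^2)$ whose index is minus the winding number. So we may start the preceding construction from this map. The resulting $*$-monomorphism of $S$ preserves spectra, and its restriction to $\cA$ is a Fredholm model.
\end{proof}

\section{An obstruction, and the failure of linear formulas}

\subsection{Systems of bumps}

\begin{definition}
A \emph{bump system} on $\Omega$ consists of compactly supported continuous functions $q_n,p_n,e_{n,k}:\Omega\to[0,1]$, for $n,k\in\mN$, such that:
\begin{itemize}
\item[(B1)] the supports of the $q_n$ are disjoint, and each compact set meets only finitely many of them;
\item[(B2)] $q_np_n=p_n$ and $p_ne_{n,k}=e_{n,k}$;
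\item[(B3)] $e_{n,k}e_{n,l}=0$ for $k\ne l$, and each $e_{n,k}$ equals $1$ on a nonempty open set.
\end{itemize}
A \emph{sum} of the system is a function $a=\sum_na_n$ with $a_n\in\{0,q_n,p_n,e_{n,1},e_{n,2},\dots\}$.
\end{definition}

A pole with a small residue produces a bump in the graph of a plant. This gives the following lemma.

\begin{lemma}\label{bumps}
There is a bump system on $\mD$ all of whose sums belong to $\Spl$.
\end{lemma}

\begin{proof}
Fix a continuous $\chi_0:\mC\to[0,1]$ with $\chi_0(\zeta)=1$ for $|\zeta|\le\frac12$ and $\chi_0(\zeta)=0$ for $|\zeta|\ge1$. Call $\chi_0((z-w)/c)$ the bump with centre $w$ and radius $c$. Put $z_n=1-2^{-n}$ and $r_n=100^{-n}$. Let $q_n$ and $p_n$ be the bumps with centre $z_n$ and radii $r_n$ and $r_n/2$. Let $e_{n,1},e_{n,2},\dots$ be bumps with disjoint supports in $|z-z_n|<r_n/4$. Then (B1)--(B3) hold.

Every sum has the form $a=\sum_{n\in A}\chi_0((z-w_n)/c_n)$, where $A\subset\mN$, $|w_n-z_n|\le r_n$ and $0<c_n\le r_n$. Define
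\[
P(z)=\sum_{n\in A}c_n\Big(\frac1{z-w_n}-\frac1{1-w_n}\Big).
\]
Since $\sum c_n/(1-|w_n|)<\infty$, the product of $P$ and the Blaschke product with zeros $w_n$ is bounded. So $P\in\mathbb{F}(H^\infty)$. Put $\chi(\zeta)=\chi_0(1/\zeta)$, a continuous function on $\widehat\mC$ that vanishes for $|\zeta|\le1$.

The disks $\Delta_n=\{|z-z_n|<2^{-n-2}\}$ are disjoint. Outside $\Delta_n$, the $n$th term of $P$ has modulus at most $16\cdot50^{-n}$. Hence outside $\bigcup_{n\in A}\Delta_n$ we have $|P|<1$ and $\chi\circ P=0=a$. Each term vanishes at $z=1$, so dominated convergence gives
\[
\sup_{z\in\Delta_n}\Big|P(z)-\frac{c_n}{z-w_n}\Big|\to0\qquad(n\to\infty,\ n\in A).
\]
By uniform continuity of $\chi$, it follows that $\chi\circ P-a\in C_0(\mD)$.
\end{proof}

Let $\cA$ be a closed subalgebra of $S(\Omega)$ and let $\Phi:\cA\to\cQ(E)$ be a bounded homomorphism. A \emph{linear lifting} of $\Phi$ is a bounded linear map $\Lambda$ into $\cL(E)$, defined on the functions $f\in C_b(\Omega)$ whose classes lie in $\cA$, such that $\Lambda(f)$ represents $\Phi(f)$. These are the maps meant in Theorem~\ref{main}(c). The Toeplitz map $u\mapsto T_u$ of Section~3 is an example.

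\begin{proposition}\label{key}
Suppose that $\cA$ contains all sums of a bump system. Assume either that $\Phi$ has a linear lifting or that OCA holds. Then there are an infinite set $D\subset\mN$ and indices $k_n$ such that
\[
\Phi(e^2)=0,\qquad\text{where }e=\sum_{n\in D}e_{n,k_n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c), given Proposition~\ref{key}]
A Fredholm model is injective. Indeed, if $\Phi(u)=0$, then $u-\lambda\in\inv S$ for all $\lambda\ne0$, and so $u=0$. But Lemma~\ref{bumps} and Proposition~\ref{key} give an element $e^2$ of norm $1$ in its kernel.
\end{proof}

The proof of Proposition~\ref{key} occupies the rest of this section and the next.

\subsection{Tame sets}\label{tamesets}
Put $M=\|\Phi\|+1$. Let $\mB$ be the closed ball of radius $M$ in $\cL(E)$, with the $*$-strong topology. For each sum $a$, choose $T(a)\in\mB$ representing $\Phi(a)$.

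Fix finite sets $\Sigma_n$ with $0\in\Sigma_n\subset\{0,p_n,e_{n,1},e_{n,2},\dots\}$. For $A\subset\mN$, let
\[
Y_A=\prod_{n\in A}\Sigma_n ,
\]
with its compact product topology. We identify $a\in Y_A$ with the function $\sum_{n\in A}a_n$, and set $a_n=0$ for $n\notin A$. We write $a|_B=\sum_{n\in B}a_n$ and $a^{>m}=\sum_{n>m}a_n$. A \emph{cube} is a set $s+Y_C$, where $C$ is infinite and $s\in Y_{\mN\setminus C}$.

\begin{lemma}\label{cube}
A nonmeagre subset of a cube that has the Baire property contains a cube. Consequently, countably many Baire measurable maps from a cube to separable metric spaces have continuous restrictions to a common subcube.
\end{lemma}

\begin{proof}
After fixing finitely many coordinates, we may assume that the set contains $\bigcap_iO_i$, where each $O_i$ is open and dense. At step $i$, leave the first unused coordinate free. Then fix values on a further finite block of coordinates so that, for every assignment to the $i$ free coordinates, the resulting cylinder lies in $O_i$. This is possible because there are finitely many assignments, which can be treated one after another. The construction produces a cube inside $\bigcap_iO_i$. The second assertion follows from (D3).
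\end{proof}

Call an infinite set $B\subset\mN$ \emph{tame} if the set
\[
\Gamma_B=\{(a,X)\in Y_B\times\mB: X-T(a)\text{ is compact}\}
\]
is Borel.

\begin{lemma}\label{linear}
If $\Phi$ has a linear lifting $\Lambda$, then every infinite set $A_0\subset\mN$ has a tame subset.
\end{lemma}

\begin{proof}
We use Whitley's argument \cite{Whi}. Consider $\psi(f)=\langle\Lambda(f)x_i,x_i^*\rangle$, with $x_i,x_i^*$ as in (O3). By (B1), $\sum_n\max_{x\in\Sigma_n}|\psi(x)|\le\|\psi\|$. So $a\mapsto\sum_n\psi(a_n)$ is continuous on $Y_\mN$, and the limit
\[
\psi_\infty(a)=\lim_m\psi(a^{>m})=\psi(a)-\sum_n\psi(a_n)
\]
exists.

Take an uncountable family of infinite subsets of $A_0$ with pairwise finite intersections. If $A_1,\dots,A_r$ are distinct members and $a^j\in Y_{A_j}$, then sufficiently late tails of the $a^j$ have disjoint supports. Hence $\sum_j|\psi_\infty(a^j)|\le\|\psi\|$. So $\psi_\infty$ vanishes on $Y_B$ for all but countably many members $B$. Choose a member $B$ that works for every $i$. Then $\Lambda$ is $d$-continuous on $Y_B$, and $\Gamma_B=\{(a,X):\|X-\Lambda(a)\|_e=0\}$ is Borel.
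\end{proof}

\begin{lemma}\label{additive}
Let $B$ be tame. There are an infinite set $C\subset B$ and compact operators $L(x)$ of norm at most $2M$, for $x\in\Sigma_n$ and $n\in C$, with $L(0)=0$ and the following property. For every $a\in Y_C$, the series $\sum_nL(a_n)$ converges $*$-strongly to a representative of $\Phi(a)$.
\end{lemma}

\begin{proof}
Let $F:Y_B\to\mB$ be a selector for $\Gamma_B$ as in (D1). The maps
\[
F_m(a)=F(a)-F(a^{>m})
\]
take values in $\cK(E)$, because $a-a^{>m}$ has compact support. They are Baire measurable for the norm topology, by (O1) and (O3). By Lemma~\ref{cube}, there is a cube $s+Y_{B'}\subset Y_B$ on which $F$ is $*$-strongly continuous and all the $F_m$ are norm continuous.

For $a\in Y_{B'}$ put $L(a)=F(s+a)-F(s)$. This operator represents $\Phi(a)$ and has norm at most $2M$. It is compact if only finitely many $a_n$ are nonzero. If $a^{>m}=0$ and $y=y^{>m}$, then
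\[
L(a+y)-L(y)=F_m(s+a+y)-F_m(s+y),
\]
which is norm continuous in $y$ and equals $L(a)$ at $y=0$. For such an $a$ it follows that
\[
\max_{x\in\Sigma_n}\|L(a+x)-L(a)-L(x)\|\to0\qquad(n\to\infty,\ n\in B').
\]
Choose $C=\{n_1<n_2<\cdots\}\subset B'$ so that this maximum is at most $2^{-j}$ when $n=n_j$ and $a\in Y_{\{n_1,\dots,n_{j-1}\}}$. For $a\in Y_C$ we then have
\[
\sum_{j\le J}L(a_{n_j})=L\Big(\sum_{j\le J}a_{n_j}\Big)-\sum_{j\le J}K_j ,
\]
with compact operators $K_j$ of norm at most $2^{-j}$. Let $J\to\infty$ and use the $*$-strong continuity of $L$.
\end{proof}

\subsection{Proof of Proposition~\ref{key}}
For every choice of the sets $\Sigma_n$, every infinite subset of $\mN$ has a tame subset. This is Lemma~\ref{linear} when there is a linear lifting, and Lemma~\ref{oca} below under OCA. We apply Lemma~\ref{additive} twice.

First take $\Sigma_n=\{0,p_n\}$. We obtain an infinite set $C_1$ and compact operators $V_n=L(p_n)$ for $n\in C_1$. By (O4), there is an integer $N_n$ such that any list of $N_n$ operators of norm at most $2M$ has two entries $X,X'$ with $\|V_n(X-X')V_n\|\le2^{-n}$.

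Next take $\Sigma_n=\{0,e_{n,1},\dots,e_{n,N_n}\}$ for $n\in C_1$. We obtain an infinite set $C_2\subset C_1$ and operators $L'(e_{n,k})$. For $n\in C_2$, choose $k_n\ne k_n'$ so that
\[
Z_n=L'(e_{n,k_n})-L'(e_{n,k_n'})\quad\text{satisfies}\quad\|V_nZ_nV_n\|\le2^{-n}.
\]

The operators $V_n$ and $Z_n$ are compact. Being terms of convergent series, they tend to $0$ $*$-strongly along $C_2$. By (O2), there is an infinite set $D\subset C_2$ such that
\[
\sum_{m,n\in D,\ m\ne n}\big(\|V_mZ_n\|+\|Z_mV_n\|\big)<\infty .
\]
With all sums taken over $D$, put
\[
V=\sum V_n,\quad Z=\sum Z_n,\quad p=\sum p_n,\quad e=\sum e_{n,k_n},\quad e'=\sum e_{n,k_n'}.
\]
Multiplying partial sums and passing to the strong limit gives
\[
VZV=\sum_nV_nZ_nV_n+\sum_{m\ne n}V_m(Z_mV_n)+\Big(\sum_{m\ne n}V_mZ_n\Big)V .
\]
The three series on the right consist of compact operators and converge absolutely in norm. So $VZV$ is compact. It represents $\Phi(p(e-e')p)=\Phi(e-e')$, which is therefore zero. Since $ee'=0$, multiplication by $\Phi(e)$ gives $\Phi(e^2)=0$. \qed

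\section{Under OCA, every infinite set has a tame subset}

We keep the notation of Subsection~\ref{tamesets} and put $Q_A=T(\sum_{n\in A}q_n)$. For $a\in Y_\mN$, both $Q_AT(a)$ and $T(a)Q_A$ represent $\Phi(a|_A)$.

\begin{lemma}\label{oca}
Under OCA, every infinite set $A_0\subset\mN$ has a tame subset.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ for the first three steps.

\medskip
\noindent\emph{Step 1. An open graph.} Identify $A_0$ with the tree of finite binary words. For $\beta\in\{0,1\}^\mN$, the \emph{branch} $\beta$ is the set of its initial words $\beta|l$. A \emph{vertex} is a pair $v=(A,a)$, where $A$ is an infinite subset of a branch $\beta_v$ and $a\in Y_A$. Give the set $\cV$ of vertices the separable metrizable topology induced by the injection
\[
v\mapsto(\beta_v,A,a,Q_A,T(a))\in\{0,1\}^\mN\times\{0,1\}^{A_0}\times Y_{A_0}\times\mB\times\mB .
\]
Call $v=(A,a)$ and $w=(B,b)$ \emph{compatible} if $\beta_v\ne\beta_w$ and $a_n=b_n$ for all $n\in A\cap B$. Put
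\[
\delta(v,w)=\|T(a)(Q_B-Q_A)-Q_A(T(b)-T(a))\| .
\]
Join $v$ and $w$ by an edge if they are compatible and $\max\{\delta(v,w),\delta(w,v)\}>\varepsilon$. The intersection of two distinct branches is finite and locally constant, so compatibility is an open condition. Also $\delta$ is lower semicontinuous. Thus the graph is open.

Suppose that it has an uncountable complete subgraph. By compatibility, there is an $h\in Y_{A_0}$ with $h|_A=a$ for every vertex $v=(A,a)$ of this subgraph. Hence
\[
T(a)=Q_AT(h)+C_v=T(h)Q_A+C_v'
\]
with $C_v$ and $C_v'$ compact. Substituting these expressions, we get for two such vertices
\[
\delta(v,w)=\|C_v(Q_B-Q_A)-Q_A(C'_w-C'_v)\| .
\]
The space $\mB\times\cK(E)\times\cK(E)$ is separable and metrizable. So the subgraph has a vertex $v=(A,a)$ and vertices $w_i=(B_i,b_i)\ne v$ such that $Q_{B_i}\to Q_A$ $*$-strongly, while $C_{w_i}\to C_v$ and $C'_{w_i}\to C'_v$ in norm. By (O2), both $\delta(v,w_i)$ and $\delta(w_i,v)$ tend to $0$. This is a contradiction.

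By OCA, $\cV=\bigcup_{j\in\mN}\cV_j$, where no $\cV_j$ contains an edge.

\medskip
\noindent\emph{Step 2. Countably many measurable approximations.} The metric $d$ is totally bounded and the sets $\Sigma_n$ are finite. So for $j\le l$ there is a finite set $\mathcal F_{j,l}\subset\cV_j$ with the following property. For each $(A,a)\in\cV_j$, some $(B,b)\in\mathcal F_{j,l}$ satisfies
\begin{equation}\label{match}
b_n=a_n\text{ for all words $n$ of length at most }l,\qquad d(Q_B,Q_A)<\tfrac1l,\qquad d(T(b),X)<\tfrac1l
\end{equation}
with $X=T(a)$.

Only countably many branches occur in these finite sets. Let $\beta$ be a different branch. Choose $l_1<l_2<\cdots$ so that the word $\beta|l_{i+1}$ lies on no branch occurring in $\bigcup_{j\le l_i}\mathcal F_{j,l_i}$. From now on,
\[
A=\{\beta|l_i:i\in\mN\}.
\]
Let $R_j$ be the set of $(a,X)\in Y_A\times\mB$ such that, for every $l=l_i\ge j$, some $(B,b)\in\mathcal F_{j,l}$ satisfies \eqref{match}. This is a Borel set.

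Suppose that $v=(A,a)\in\cV_j$. Then $(a,T(a))\in R_j$. Now let $(a,X)$ be any point of $R_j$ over $a$, with witnesses $w_i=(B_i,b_i)\in\mathcal F_{j,l_i}$. The words in $A\cap B_i$ have length at most $l_i$, so $v$ and $w_i$ are compatible. They are not joined by an edge, and hence $\delta(v,w_i)\le\varepsilon$. In the weak operator topology, $Q_{B_i}\to Q_A$ and $T(b_i)\to X$. Lower semicontinuity of the norm gives
\[
\|Q_A(X-T(a))\|\le\varepsilon .
\]

Let $F_j:Y_A\to\mB$ be a selector for $R_j$ as in (D1), extended by zero. We have shown that for each $a\in Y_A$ there is a $j$ such that
\begin{equation}\label{approx}
\|Q_BQ_AF_j(a)-T(a|_B)\|_e\le M\varepsilon\qquad\text{for all }B\subset A.
\end{equation}

\medskip
\noindent\emph{Step 3. A single Borel approximation.} We try to construct cubes $Y_A=\mathcal Z_0\supset\mathcal Z_1\supset\cdots$ such that \eqref{approx}, with index $j$, fails at every point of $\mathcal Z_j$.

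Given $\mathcal Z_{j-1}$, use Lemma~\ref{cube} to pass to a subcube $s+Y_C$ on which $F_j$ is continuous. Split $C$ into two infinite sets $B$ and $B'$. For $a\in Y_B$ and $X\in\mB$, consider the Borel set
\[
N(a,X)=\{y\in Y_{B'}:\|Q_BQ_AF_j(s+a+y)-X\|_e>M\varepsilon\}.
\]
If $N(a,T(a))$ is nonmeagre for some $a$, it contains a cube $\mathcal Z$. We then put $\mathcal Z_j=s+a+\mathcal Z$. This has the required property, because $(s+a+y)|_B=a$.

The construction cannot continue for ever: by compactness the cubes would have a common point, contradicting Step~2. So at some stage $N(a,T(a))$ is meagre for every $a\in Y_B$. At that stage put
\[
\Gamma=\{(a,X)\in Y_B\times\mB: N(a,X)\text{ is meagre}\}.
\]
This set is Borel by (D2), and it contains $\Gamma_B$. If $(a,X)\in\Gamma$, then some $y$ lies outside both $N(a,X)$ and $N(a,T(a))$. Hence $\|X-T(a)\|_e\le2M\varepsilon$.

\medskip
\noindent\emph{Step 4. Removing the error.} Repeating Steps 1--3, we obtain infinite sets $A_0\supset B_1\supset B_2\supset\cdots$ and Borel sets $\Gamma^k\supset\Gamma_{B_k}$ on which $\|X-T(a)\|_e\le1/k$. Choose an infinite set $B\subset A_0$ such that every $B\setminus B_k$ is finite. For $a\in Y_B$, the operator $T(a)-T(a|_{B_k})$ is compact. Therefore
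\[
\Gamma_B=\{(a,X)\in Y_B\times\mB:(a|_{B_k},X)\in\Gamma^k\text{ for all }k\},
\]
and this set is Borel.
\end{proof}

This completes the proofs of Proposition~\ref{key} and Theorem~\ref{main}.

\section{Vanishing of the index on $S$ and on other Stone--\v{C}ech remainders}

So far we have shown that, under OCA, homomorphisms of $S$ have a kernel. A kernel does not in general force the index to vanish. However, we can arrange that the kernel cuts $\Omega$ into relatively compact pieces, and this is enough.

\begin{proof}[Proof of Theorem~\ref{general}(b)]
Let $\Phi:S(\Omega)\to\cQ(E)$ be a bounded unital homomorphism, and let $\rho:\Omega\to[0,\infty)$ be continuous and proper. Apply Proposition~\ref{key} to the homomorphism $f\mapsto\Phi(f\circ\rho)$ of $S([0,\infty))$, using any bump system on $[0,\infty)$. By (B3), we obtain points $t_1<t_2<\cdots$ tending to infinity and a continuous $\psi_0:[0,\infty)\to[0,1]$, equal to $1$ near each $t_n$, such that
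\[
\Phi(\psi)=0,\qquad\text{where }\psi=\psi_0\circ\rho .
\]

Every class in $K_1(S(\Omega))$ is represented by a bounded continuous matrix function $U$ that is unitary outside a compact set. After discarding finitely many $t_n$, we may assume that $U$ is unitary where $\rho\ge t_1$. For $k=(k_n)\in\mZ^\mN$ define
\[
U_k=\begin{cases}0&\text{where }\rho<t_1,\\ (1-\psi)\,U^{k_n}&\text{where }t_n\le\rho<t_{n+1}.\end{cases}
\]
This function is bounded because $U$ is unitary, and continuous because $\psi_0=1$ near each $t_n$. We have $U_kU_l=(1-\psi)U_{k+l}$ and $\Phi(U_0)=I$. Hence every $\Phi(U_k)$ is invertible, and
\[
\lambda(k)=\ind\Phi(U_k)
\]
defines a group homomorphism $\mZ^\mN\to\mZ$. Since $\rho$ is proper, $\lambda(k)$ is unchanged when finitely many terms of $k$ are altered. Also $\lambda(1,1,\dots)=\ind\Phi(U)$.

Choose integers with $2^na_n+3^nb_n=1$. For each $j$, all but finitely many terms of $(2^na_n)$ are divisible by $2^j$. So $\lambda((2^na_n))$ is divisible by every power of $2$, and is zero. Likewise $\lambda((3^nb_n))=0$. Adding these gives $\ind\Phi(U)=0$.
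\end{proof}

The same proof shows in ZFC that the index map vanishes whenever $\Phi$ has a linear lifting. Our negative results use the separability of $E^*$, so they say nothing about $\ell^1$ or about nonseparable Hilbert spaces. For the smaller algebra $\Spl$ we have excluded Fredholm models under OCA, but we do not know whether a noninjective homomorphism can still satisfy the index formula.

\end{document}
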